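# A Necessary and Sufficient Convergence Condition for the Generalized Two-Step Modulus-Based Method for Implicit Complementarity Problems of $H_+$-Matrices with Diagonal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Wang proved that the generalized two-step modulus-based matrix splitting method for implicit complementarity problems of $H_+$-matrices converges when the obstacle mapping $m$ has a small entrywise Lipschitz constant. Their hypothesis makes $m$ diagonal. For continuous diagonal $m$ with a fixed point, and for a class of splittings and parameters containing theirs, we replace it by a necessary and sufficient condition. The problem has a unique solution for every constant vector, and the method with enough inner steps converges to it from every start, if and only if all orbits of the plain iteration $z\mapsto m(z)$ converge to that fixed point. No Lipschitz or monotonicity assumption is needed, and the required number of inner steps is explicit and independent of $m$. We also treat problems with several solutions and estimate the convergence rate.

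*2020 Mathematics Subject Classification.* 65F10, 65K15, 90C33, 37E05.

*Keywords.* Implicit complementarity problem; modulus-based matrix splitting; $H_+$-matrix; non-Lipschitz obstacle; global convergence.

## 1. Introduction

Complementarity problems in which the obstacle depends on the unknown arose in stochastic control [2, 14]. Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $u\in\mathbb R^n$ with

$$u-m(u)\ge0,\qquad w:=Au+q\ge0,\qquad (u-m(u))^Tw=0. \tag{1}$$

For $m=0$ this is the linear complementarity problem. In that case Bai [1] introduced the modulus-based matrix splitting method, Zhang [18] gave a two-step version, and Li [13] added a second parameter matrix.

For general $m$, one freezes the obstacle at the current iterate and solves the resulting linear problem approximately. Hong and Li [9] did this with modulus-based inner iterations, and Wang, Cao and Shi [16] completed the analysis. Two-step methods followed in [5, 17]. Jia and Wang [11] proposed the generalized two-step modulus-based matrix splitting (GTMMS) method. Their main result [11, Theorem 4.1] gives convergence to a unique solution for $H_+$-matrices, provided that

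$$|m(a)-m(b)|\le l|a-b|\quad(a,b\in\mathbb R^n),\qquad l<\frac{1-\|\zeta_1\zeta_3\|}{1+2\|\zeta_2\zeta_3+\zeta_4\|}. \tag{2}$$

Here absolute values are entrywise and the matrices $\zeta_i$ are built from the splittings. The proof also requires a sufficiently large number of inner steps. Condition (2) forces $l<1$. It also forces $m$ to be *diagonal*, that is, $m(u)=(m_1(u_1),\dots,m_n(u_n))^T$.

Other variants appear in [12, 19]. All convergence theorems known to us for this family of methods restrict a Lipschitz constant or a Lipschitz matrix of $m$; see, for example, [12, Theorems 4.1 and 4.2]. Order arguments of Bensoussan–Lions type avoid this, but use an $M$-matrix, an isotone obstacle and exact inner solves. Meanwhile, the usual test obstacles $\arctan t$, $\sqrt t$ and $t^3$ (see [8, 11]) all violate (2).

In this paper we find the exact condition that should replace (2). Let $m$ be continuous and diagonal with a fixed point $c$, and let the splittings satisfy Assumption 3.2, which follows from the hypotheses of [11, Theorem 4.1]. Theorem 4.2 shows that unique solvability and global convergence with enough inner steps hold for every $q$ if and only if

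$$(t-c_i)\bigl(m_i(m_i(t))-t\bigr)<0\qquad(t\ne c_i,\ i=1,\dots,n). \tag{3}$$

This condition does not involve $A$. It admits all diagonal contractions, and also obstacles with infinite slope at $c$ or with superlinear growth. One explicit number $J_*$ of inner steps suffices for all of them. Theorem 4.1 gives a corresponding criterion for convergence of bounded iterates when (1) may have several solutions.

The scalar background is Coppel's theorem [6]: all orbits of a continuous self-map of a compact interval converge if and only if there is no orbit of period two. See [7, 15] for related criteria on the real line, and [4] for forced max-type recursions with contractive branches. Our proof rests on a forced version of Coppel's theorem (Lemma 2.3), which lets us estimate the oscillation of the iterates instead of their distance to a solution.

Sec. 2 contains notation and lemmas. Sec. 3 recalls the method and analyzes one outer step. The convergence theorems are proved in Sec. 4, and examples are given in Sec. 5.

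## 2. Preliminaries

Inequalities, absolute values, maxima and minima of vectors and matrices are entrywise. We write $e=(1,\dots,1)^T$, and $e_i$ is the $i$th unit vector. Let $A=D-L-U=D-B$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper triangular parts of $A$. We use the following terms.

- An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse.
- The comparison matrix of $A$ is $\langle A\rangle=|D|-|B|$.
- $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix.
- A splitting $A=E-F$ is $H$-compatible if $\langle A\rangle=\langle E\rangle-|F|$.
- A *crossing pair* of $\mu:\mathbb R\to\mathbb R$ is a pair $(s,t)$ with $\mu(t)\le s<t\le\mu(s)$.

For a fixed vector $v>0$ we put $\|x\|=\max_i|x_i|/v_i$ and use the induced matrix norm. For a bounded sequence, $\operatorname{osc}$ denotes its upper limit minus its lower limit, taken entrywise.

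**Lemma 2.1.** [3] *A matrix $M$ with nonpositive off-diagonal entries is an $M$-matrix if and only if $Mv>0$ for some $v>0$.*

The next lemma is a weighted form of an estimate of Hu [10].

**Lemma 2.2.** *Let $\langle M\rangle v>0$ and $N\ge0$. Then $M$ is nonsingular, and $|Mx|\le N|z|$ implies*
$$\|x\|\le\max_i\frac{(Nv)_i}{(\langle M\rangle v)_i}\,\|z\|.$$

*Proof.* If $|x_i|=\|x\|v_i$, then $(\langle M\rangle v)_i\|x\|\le|(Mx)_i|\le(Nv)_i\|z\|$. The case $z=0$ gives nonsingularity. □

**Lemma 2.3.** *Let $\mu:\mathbb R\to\mathbb R$ be continuous with no crossing pair, and let*
$$t_{k+1}=\max(\mu(t_k),h_k),\qquad h_k\in[-\infty,\infty).$$

*(i) If $\mu(t)\le t$ for all large $t$, there is a constant $C\ge t_0$, depending only on $\mu$ and $t_0$, such that $t_k\le\max(C,h_0,\dots,h_{k-1})$ for all $k$.*

*(ii) If $\{t_k\}$ is bounded and does not converge, then $\limsup t_k\le\limsup h_k$. In particular, $\operatorname{osc}t_k\le\operatorname{osc}h_k$ whenever both sequences are bounded.*

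*Proof.* We first show that

$$j<k,\quad t_j>t_k\quad\Longrightarrow\quad\mu(t_k)<\max(t_j,\dots,t_{k-1}). \tag{4}$$

Let $p$ be the last index in $[j,k)$ with $t_p>t_k$. Then $\mu(t_p)\le t_{p+1}\le t_k<t_p$. Since $(t_k,t_p)$ is not a crossing pair, $\mu(t_k)<t_p$, which proves (4).

(i) Choose $C\ge t_0$ such that $\mu(t)\le\max(C,t)$ for all $t\ge t_0$, and let $M_k=\max(t_0,\dots,t_k)$. If $t_k<M_k$, then $\mu(t_k)<M_k$ by (4). If $t_k=M_k$, then $\mu(t_k)\le\max(C,M_k)$. Thus $M_{k+1}\le\max(C,M_k,h_k)$, and induction gives the claim.

(ii) Let $a=\liminf t_k<b=\limsup t_k$, and suppose that $b>\limsup h_k$. Fix $r$ with $\max(a,\limsup h_k)<r<b$. After dropping finitely many terms, $h_k<r$ for all $k$. For $\sigma\in(a,b)$, call $k$ a $\sigma$-*descent* if $t_k>\sigma\ge t_{k+1}$. There are infinitely many $\sigma$-descents, and $\mu(t_k)\le\sigma$ at each of them.

If $k$ is an $r$-descent, then $t_j<t_k$ for all $j>k$. Indeed, this holds for $j=k+1$. If it holds up to $j$, then $\mu(t_j)<t_k$ by (4) and $h_j<r<t_k$, so it holds for $j+1$. Hence $t_k\ge b$ at every $r$-descent. Therefore $t_k\to b$ along the $r$-descents, and $\mu(b)\le r<b$.

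Now take a subsequence along which $t_{k+1}\to b$ and $t_k\to s\in[a,b]$. Since $h_k<r$, we get $\mu(s)=b$, and so $s<b$. For $\sigma\in(s,b)$, a limit point of the values $t_k$ at the $\sigma$-descents lies in $[\sigma,b]$ and has image at most $\sigma$. Letting $\sigma\downarrow s$, compactness gives $t\in[s,b]$ with $\mu(t)\le s$. As $\mu(s)=b>s$, we have $t\ne s$. Thus $\mu(t)\le s<t\le\mu(s)$, a contradiction.

The last assertion follows because $\liminf t_k\ge\liminf h_k$. □

The following equivalence is classical in substance [6, 7, 15]. We include a proof of the form that we need.

**Lemma 2.4.** *Let $\mu:\mathbb R\to\mathbb R$ be continuous with $\mu(c)=c$. The following statements are equivalent:*

*(i) $(t-c)(\mu(\mu(t))-t)<0$ for all $t\ne c$;*

*(ii) $(t-c)(\mu(t)-t)<0$ for all $t\ne c$, and $\mu$ has no crossing pair;*

*(iii) every orbit of $\mu$ converges to $c$.*

*Proof.* (i)⇒(ii). The only fixed point is $c$, so $\mu(t)-t$ has constant sign on each side of $c$. If it were positive on $(c,\infty)$, then $\mu(\mu(t))>t$ there, contrary to (i). The other side is symmetric. A crossing pair must therefore satisfy $s<c<t$. Since $\mu(c)>s\ge\mu(t)$, some $t'\in(c,t]$ has $\mu(t')=s$. Then $\mu(\mu(t'))\ge t\ge t'$, contrary to (i).

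(ii)⇒(iii). Apply Lemma 2.3(i) with $h_k=-\infty$ to $\mu$ and to $t\mapsto-\mu(-t)$. This shows that every orbit is bounded. By Lemma 2.3(ii) it converges, and its limit is the only fixed point $c$.

(iii)⇒(i). The function $\mu(\mu(t))-t$ vanishes only at $c$, so it has constant sign on each side. The wrong sign would make the even iterates move monotonically away from $c$. □

## 3. The generalized two-step modulus-based matrix splitting method

Let $\Omega_1,\Omega_2$ be positive diagonal matrices and put $\Omega=\Omega_2\Omega_1^{-1}$. We write the two splittings of $A\Omega_1$ used in [11] as $A\Omega_1=E_p\Omega_1-F_p\Omega_1$, so that $A=E_p-F_p$ for $p=1,2$. The feasible set is $Z=\{u:u\ge m(u),\ Au+q\ge0\}$.

**Method 3.1.** [11] (The GTMMS method)

**Step 1.** Choose $u^{(0)}\in\mathbb R^n$ and inner counts $J_k\ge1$. Set $k:=0$.

**Step 2.** Put $\psi=m(u^{(k)})$ and
$$x^{(0)}=\tfrac12\bigl(\Omega_1^{-1}(u^{(k)}-\psi)-\Omega_2^{-1}(Au^{(k)}+q)\bigr).$$
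For $j=0,\dots,J_k-1$, solve
$$\begin{cases}(\Omega_2+E_1\Omega_1)x^{(j+\frac12)}=F_1\Omega_1x^{(j)}+(\Omega_2-A\Omega_1)|x^{(j)}|-A\psi-q,\\[2pt] (\Omega_2+E_2\Omega_1)x^{(j+1)}=F_2\Omega_1x^{(j+\frac12)}+(\Omega_2-A\Omega_1)|x^{(j+\frac12)}|-A\psi-q.\end{cases} \tag{5}$$

**Step 3.** Put $u^{(k+1)}=\Omega_1(|x^{(J_k)}|+x^{(J_k)})+\psi$, set $k:=k+1$, and return to Step 2.

Formula (8) of [11] is printed with $+A\psi$. The minus sign is the one consistent with (1) and with formula (2) of that paper. We omit the stopping test, since we study the infinite sequence.

**Assumption 3.2.** $A$ is an $H_+$-matrix, and there is $v>0$ such that
$$\langle A\rangle v>0,\qquad(|F_p|+|\Omega-A|)v<\langle\Omega+E_p\rangle v\quad(p=1,2).$$

From now on $\|\cdot\|$ is the norm defined by this $v$.

**Remark 3.3.** The hypotheses of [11, Theorem 4.1] imply Assumption 3.2. There the splittings are $H$-compatible. This makes the diagonal of $E_p$ positive, and hence
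$$\langle\Omega+E_p\rangle-|F_p|-|\Omega-A|=2\bigl(\min(\Omega,D)-|B|\bigr).$$
With the scaling matrix $T$ of that theorem and $v=\Omega_1Te$, its remaining matrix conditions read $Dv>|B|v$ and $\Omega v>|B|v$.

Define
$$\varrho=\|D^{-1}B\|<1,\qquad\theta_p=\max_i\frac{((|F_p|+|\Omega-A|)v)_i}{(\langle\Omega+E_p\rangle v)_i}<1,\qquad\theta=\theta_1\theta_2,$$
$$\nu=\|I-\Omega^{-1}A\|,\qquad\chi=\max(1,\|D^{-1}\Omega\|).$$
Let $J_*$ be the least integer $J\ge1$ such that

$$(1+\varrho+2\chi)\,\nu\,\theta^J<1-\varrho. \tag{6}$$

It does not depend on $m$, $q$ or $u^{(0)}$. For $J\ge J_*$ put
$$\eta_J=\nu\theta^J,\qquad\varepsilon_J=\frac{(\chi+\varrho)\eta_J}{1-\eta_J}.$$
Then $\varepsilon_J$ is nonincreasing in $J$, and (6) gives $\varrho+2\varepsilon_J<1$.

We shall use the affine maps
$$f(z)=z-D^{-1}(Az+q)=D^{-1}(Bz-q),\qquad G(z)=z-\Omega^{-1}(Az+q).$$
Their Lipschitz constants are $\varrho$ and $\nu$. For any positive diagonal matrix $\Lambda$,

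$$z\ge\psi,\quad w\ge0,\quad(z-\psi)^Tw=0\qquad\Longleftrightarrow\qquad z=\max(\psi,z-\Lambda w). \tag{7}$$

Thus (1) is equivalent to $u=\max(m(u),f(u))$, and also to $u=\max(m(u),G(u))$. By the contraction principle, $z=\max(\psi,f(z))$ has exactly one solution $S(\psi)$ for each $\psi$.

The next lemma is a backward error estimate. It moves the whole inner error into the second argument of the maximum, where it does not interact with $m$.

**Lemma 3.4.** *Let Assumption 3.2 hold. Let $u^+$ be obtained from $u$ by one outer step with $J\ge J_*$ inner steps, and let $\bar u=S(m(u))$. Then $u^+=\max(m(u),h)$ for a vector $h$ satisfying*

$$\|h-f(\bar u)\|\le\chi\eta_J\|u-\bar u\|,\qquad\|h-f(u^+)\|\le\varepsilon_J\|u^+-u\|. \tag{8}$$

*Proof.* Put $\psi=m(u)$ and $y^{(j)}=\psi+2\Omega_1x^{(j)}$. Then $y^{(0)}=G(u)$ and $u^+=\max(\psi,y^{(J)})$. Each half-step $y\mapsto y'$ in (5) becomes

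$$(\Omega+E_p)(y'-\psi)=F_p(y-\psi)+(\Omega-A)|y-\psi|-2A\psi-2q. \tag{9}$$

Since $|y-\psi|=2\max(\psi,y)-y-\psi$, this is the same as

$$(\Omega+E_p)y'=(E_p-\Omega)y+2\Omega\,G(\max(\psi,y)). \tag{10}$$

Let $\bar y=G(\bar u)$. By (7), $\bar u=\max(\psi,\bar y)$, so $\bar y$ is a fixed point of (10). Subtracting the two instances of (9) gives
$$|(\Omega+E_p)(y'-\bar y)|\le(|F_p|+|\Omega-A|)\,|y-\bar y|.$$
By Lemma 2.2, the vector $d=y^{(J)}-\bar y$ satisfies
$$\|d\|\le\theta^J\|G(u)-G(\bar u)\|\le\eta_J\|u-\bar u\|.$$
Moreover, $u^+-\bar u=\Theta d$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. Hence $\|d\|\le\eta_J(\|u-u^+\|+\|d\|)$, that is,
$$\|d\|\le\frac{\eta_J}{1-\eta_J}\|u^+-u\|.$$

Now set $h=u^+-D^{-1}\Omega(u^+-y^{(J)})$. The vectors $u^+-\psi$ and $u^+-y^{(J)}$ are nonnegative and orthogonal, so (7) gives $u^+=\max(\psi,h)$. Since $f(\bar u)=\bar u-D^{-1}\Omega(\bar u-\bar y)$, we have
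$$h-f(\bar u)=\bigl(\Theta+D^{-1}\Omega(I-\Theta)\bigr)d.$$
Thus $\|h-f(\bar u)\|\le\chi\|d\|$ and $\|h-f(u^+)\|\le(\chi+\varrho)\|d\|$. The two bounds on $\|d\|$ give (8). □

## 4. Convergence theorems

We begin with a theorem that allows (1) to have several solutions. Neither $m$ nor $u\mapsto u-m(u)$ has to be invertible.

**Theorem 4.1.** *Let Assumption 3.2 hold, and let $m$ be continuous and diagonal.*

*(a) Suppose that no $m_i$ has a crossing pair and that $J_k\ge J_*$ for all $k$. Then, for every $q$, every bounded sequence generated by Method 3.1 converges to a solution of (1). If in addition $m_i(t)\le t$ for all $i$ and all large $t$, then the sequence is bounded for every $u^{(0)}\in\mathbb R^n$.*

*(b) Suppose that $m$ has a fixed point and that some $m_i$ has a crossing pair. Then there is a vector $q$ such that, for every sufficiently large $J$, Method 3.1 with $J_k\equiv J$ has an orbit of least period two starting in $Z$.*

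*Proof.* (a) Put $\varepsilon=\varepsilon_{J_*}$ and $\kappa=\varrho+2\varepsilon<1$. By Lemma 3.4,

$$u^{(k+1)}=\max(m(u^{(k)}),h^{(k)}),\qquad\|h^{(k)}-f(u^{(k+1)})\|\le\varepsilon\|u^{(k+1)}-u^{(k)}\|. \tag{11}$$

Suppose that $\{u^{(k)}\}$ is bounded, and let $o=\operatorname{osc}u^{(k)}$. Then $\{h^{(k)}\}$ is bounded and $\limsup\|u^{(k+1)}-u^{(k)}\|\le\|o\|$. Applying Lemma 2.3(ii) to each component, and then (11), we obtain
$$o\le\operatorname{osc}h^{(k)}\le D^{-1}|B|\,o+2\varepsilon\|o\|v\le\kappa\|o\|v.$$
Hence $o=0$, and $u^{(k)}$ converges to some $u^*$. By (11), $h^{(k)}\to f(u^*)$ and $u^*=\max(m(u^*),f(u^*))$. So $u^*$ solves (1).

Now assume that $m_i(t)\le t$ for large $t$. For $N\ge1$ let
$$R_N=\max_{j,k\le N}\|u^{(j)}-u^{(k)}\|,\qquad\underline h=\min_{k<N}h^{(k)},\qquad\overline h=\max_{k<N}h^{(k)}.$$
By (11), $\|\overline h-\underline h\|\le\kappa R_N$. Lemma 2.3(i) provides a vector $C$, independent of $N$, such that
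$$\min(u^{(0)},\underline h)\le u^{(k)}\le\max(C,\overline h)\qquad(0\le k\le N).$$
Since $\underline h\le h^{(0)}\le\overline h$, the upper bound is at most $\overline h+|C-h^{(0)}|$ and the lower bound is at least $\underline h-|u^{(0)}-h^{(0)}|$. Consequently
$$R_N\le\kappa R_N+\|C-h^{(0)}\|+\|u^{(0)}-h^{(0)}\|,$$
and $R_N$ is bounded independently of $N$.

(b) Let $m(c)=c$, and let $(s,t)$ be a crossing pair of $\mu=m_i$. By the intermediate value theorem we may decrease $t$ so that $\mu(t)=s<t\le\mu(s)$. Choose $b>t$ as follows.

- If $\mu$ has a fixed point larger than $t$, let $t_*$ be the least one, and take $b\in(t,t_*)$ with $\mu(b)>t$.
- Otherwise take $b>\max\bigl(t,\max_{[s-2,t]}\mu\bigr)$.

In both cases $\mu(\xi)<\xi$ on $[t,b]$.

Let $u[\xi]$ denote $c$ with its $i$th entry replaced by $\xi$, so that $m(u[\xi])=u[\mu(\xi)]$. Let $K$ be a compact interval containing $[s-2,b]$ and its image under $\mu$. Since $f_i$ does not depend on the $i$th variable, we can choose $q$ such that
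$$f_i(u[\xi])=s-1,\qquad f_j(u[\xi])\le c_j-1\quad(j\ne i)\qquad\text{for all }\xi\in K.$$
For $\xi\in[s-2,b]$, direct substitution shows that $\bar u=S(m(u[\xi]))$ equals $u[\max(\mu(\xi),s-1)]$.

The distance $\|u[\xi]-\bar u\|$ is bounded on $[s-2,b]$. By the first estimate in (8), for all large $J$ we therefore have $|h-f(\bar u)|<e$ throughout this interval. Then $h_j<c_j$ for $j\ne i$, and one outer step maps $u[\xi]$ to $u[\varphi(\xi)]$, where
$$\varphi(\xi)=\max(\mu(\xi),h_i),\qquad s-2<h_i<s.$$
The function $\varphi$ is continuous, because an outer step with fixed $J$ is continuous.

For $\xi\in[t,b]$ we have $s-2<\varphi(\xi)<\xi$, so $\varphi\circ\varphi$ is defined and continuous on $[t,b]$. At the left endpoint, $\varphi(t)=s$ and $\varphi(s)=\mu(s)\ge t$. At the right endpoint we claim that $\varphi(\varphi(b))<b$. If $\varphi(b)\ge t$, then $\varphi(\varphi(b))<\varphi(b)<b$. If $\varphi(b)<t$, then $\mu(b)<t$, so $b$ was chosen by the second rule, and
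$$\varphi(\varphi(b))\le\max\Bigl(s,\max_{[s-2,t]}\mu\Bigr)<b.$$
Hence some $\xi\in[t,b)$ satisfies $\varphi(\varphi(\xi))=\xi>\varphi(\xi)$. Finally, $u[\xi]\ge m(u[\xi])$ and $u[\xi]\ge f(u[\xi])$, which means that $u[\xi]\in Z$. □

We can now prove the main result.

**Theorem 4.2.** *Let Assumption 3.2 hold, and let $m$ be continuous and diagonal with $m(c)=c$. The following statements are equivalent.*

*(i) Condition (3) holds.*

*(ii) The iteration $z^{(k+1)}=m(z^{(k)})$ converges to $c$ for every $z^{(0)}\in\mathbb R^n$.*

*(iii) For every $q$, the ICP (1) has exactly one solution, and Method 3.1 converges to it for every $u^{(0)}\in\mathbb R^n$ and every choice of inner counts $J_k\ge J_*$.*

*(iv) For every $q$, the ICP (1) has exactly one solution, and there are infinitely many $J$ such that Method 3.1 with $J_k\equiv J$ converges for every $u^{(0)}\in Z$.*

*Proof.* Lemma 2.4 gives (i)⇔(ii), and (iii)⇒(iv) is immediate.

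(i)⇒(iii). By Lemma 2.4, $t-m_i(t)$ has the sign of $t-c_i$. Thus (1) is equivalent to $u=\max(c,f(u))$, whose only solution is $S(c)$. By the same lemma no $m_i$ has a crossing pair, so Theorem 4.1(a) gives convergence.

(iv)⇒(i). Theorem 4.1(b) excludes crossing pairs. By Lemma 2.4, it remains to show that $t-m_i(t)$ has the sign of $t-c_i$.

Suppose that $m_i(t)\le t$ for some $t<c_i$. Put
$$q=-Ac+(c_i-t)|A|e_i,\qquad u=c-(c_i-t)e_i.$$
Then $c$ solves (1). So does $u$, because $u-m(u)=(t-m_i(t))e_i\ge0$, while $Au+q=(c_i-t)(|A|-A)e_i$ is nonnegative with $i$th entry zero. This contradicts uniqueness. Hence $m_i(t)>t$ for all $i$ and all $t<c_i$.

This argument applies to every fixed point of $m$. If $m_i$ had a fixed point $c_i'>c_i$, we could replace $c_i$ by $c_i'$ and conclude that $m_i(c_i)>c_i$, which is false. So $c_i$ is the only fixed point of $m_i$, and $m_i(t)-t$ has constant sign on $(c_i,\infty)$.

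Suppose that this sign is positive for some $i$. Take $q=-Ac-e_i$, let $u$ solve (1), and put $d=u-c$. The inequality $u\ge m(u)$ gives $d\ge0$ and $d_i=0$. If $d_j>0$, then $j\ne i$ and $u_j>m_j(u_j)$, so $(Ad)_j=w_j=0$. If $d\ne0$, an index $j$ with $d_j=\|d\|v_j$ gives
$$0=(Ad)_j\ge\|d\|(\langle A\rangle v)_j>0,$$
which is impossible. Hence $d=0$ and $w=-e_i$, again a contradiction. □

**Remark 4.3.** Under (2), $m$ is a diagonal contraction and satisfies (ii). By Remark 3.3, Theorem 4.2 therefore contains [11, Theorem 4.1], with the large inner count used in its proof now given by (6). The restriction $u^{(0)}\in Z$ is removed. Taking $\Omega_1$ to be a multiple of $I$ gives the result for the two-step method of [5]. Taking also $E_1=E_2$ gives it for the method of [9, 16] with $2J_k$ sweeps.

**Remark 4.4.** The proof of Theorem 4.1(a) uses the inner iteration only through (11), and
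$$h-f(u^+)=D^{-1}\bigl(Au^++q-\Omega(u^+-y^{(J)})\bigr)$$
is computable. One may therefore stop the inner loop as soon as the inequality in (11) holds. This takes at most $J_*$ steps.

The next theorem describes the speed of convergence.

**Theorem 4.5.** *Let the hypotheses of Theorem 4.2 and condition (3) hold, and let $J_k\ge J\ge J_*$. Let $u^*$ be the solution, and put*
$$\Delta^{(k)}=u^{(k)}-u^*,\qquad\mathcal I=\{i:u_i^*=c_i\},\qquad\tau=\frac{\varepsilon_J}{1-\varrho-\varepsilon_J}<1.$$

*(a) For all large $k$,*
$$\|\Delta^{(k+1)}\|\le\max\Bigl(\tau\|\Delta^{(k)}\|,\ \max_{i\in\mathcal I}\frac{|m_i(u_i^{(k)})-c_i|}{v_i}\Bigr),$$
*where an empty maximum is zero. If $(Au^*+q)_i>0$, then $u_i^{(k+1)}=m_i(u_i^{(k)})$ for all large $k$.*

*(b) If $|m_i(t)-c_i|\le\lambda|t-c_i|$ for all $i$ and $t$, with $0\le\lambda\le1$, then $\|\Delta^{(k+1)}\|\le\max(\lambda,\tau)\|\Delta^{(k)}\|$ for all $k\ge0$.*

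*Proof.* By (8),
$$\|h^{(k)}-f(u^*)\|\le b_k:=(\varrho+\varepsilon_J)\|\Delta^{(k+1)}\|+\varepsilon_J\|\Delta^{(k)}\|.$$
The inequality $\|\Delta^{(k+1)}\|\le b_k$ is equivalent to $\|\Delta^{(k+1)}\|\le\tau\|\Delta^{(k)}\|$. Since $u^*=\max(c,f(u^*))$, we also have

$$|\Delta_i^{(k+1)}|\le\max\bigl(|m_i(u_i^{(k)})-c_i|,\ b_kv_i\bigr)\qquad(i\in\mathcal I). \tag{12}$$

(a) If $i\notin\mathcal I$, then $m_i(u_i^*)<u_i^*=f_i(u^*)$. For large $k$ this gives $u_i^{(k+1)}=h_i^{(k)}$, and so $|\Delta_i^{(k+1)}|\le b_kv_i$. Together with (12), this proves the estimate. If $(Au^*+q)_i>0$, then $f_i(u^*)<u_i^*=m_i(u_i^*)$, so the maximum in (11) is eventually attained by its first argument.

(b) For $i\notin\mathcal I$ and every $k$, we have $|h_i^{(k)}-u_i^*|\le b_kv_i$ and
$$m_i(u_i^{(k)})-u_i^*\le\lambda|u_i^{(k)}-c_i|-(u_i^*-c_i)\le\lambda|\Delta_i^{(k)}|.$$
With (12), it follows that $\|\Delta^{(k+1)}\|\le\max(\lambda\|\Delta^{(k)}\|,b_k)$, which proves the claim. □

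We now specialize to the accelerated overrelaxation (GTMAOR) method, for which
$$E_1=\tfrac1\alpha(D-\beta L),\qquad E_2=\tfrac1\alpha(D-\beta U).$$

**Theorem 4.6.** *Let $A$ be an $H_+$-matrix, $\alpha>0$ and $0\le\beta\le\alpha$. If*
$$M=\min(\Omega,D)-\max\bigl(0,1-\tfrac1\alpha\bigr)D-|B|$$
*is an $M$-matrix, then Assumption 3.2 holds, so Theorems 4.1, 4.2 and 4.5 apply to the GTMAOR method. For $\Omega\ge D$, this condition is $\alpha\,\rho(D^{-1}|B|)<1$.*

*Proof.* We have
$$\langle\Omega+E_1\rangle=\Omega+\tfrac1\alpha D-\tfrac\beta\alpha|L|,\qquad|F_1|=\tfrac{|1-\alpha|}\alpha D+\bigl(1-\tfrac\beta\alpha\bigr)|L|+|U|,$$
and the same formulas hold for $p=2$ with $L$ and $U$ exchanged. Hence $\langle\Omega+E_p\rangle-|F_p|-|\Omega-A|=2M$. By Lemma 2.1, $Mv>0$ for some $v>0$, and then $\langle A\rangle v\ge Mv>0$. If $\Omega\ge D$, then $M=\min(1,1/\alpha)D-|B|$. Since $\rho(D^{-1}|B|)<1$, this is an $M$-matrix exactly when $\alpha\,\rho(D^{-1}|B|)<1$. □

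For comparison, [11, Theorem 4.3] has a Lipschitz restriction and a dominance condition that forces $\rho(D^{-1}|B|)<1/2$.

A lower bound on the inner counts is needed in general (Example 5.3). It can be dropped for suitable diagonal splittings.

**Theorem 4.7.** *Let Assumption 3.2 hold with $\nu<1$, and let $E_1,E_2$ be diagonal with $E_p\ge\Omega$. Then Theorems 4.1(a) and 4.2 remain true with $J_*$ replaced by $1$. This applies to the Jacobi method $E_1=E_2=\Omega=D$ for every $H_+$-matrix.*

*Proof.* It suffices to treat Theorem 4.1(a). Let $Y_k$ be the finite set of all vectors $y^{(j)}$, including half-steps, in the $k$th outer step. Put
$$X_k=\{u^{(k)}\}\cup\{\max(m(u^{(k)}),y):y\in Y_k\}.$$
By (10), each entry of $y'$ is a convex combination of the corresponding entries of $y$ and $G(\max(\psi,y))$. Since $y^{(0)}=G(u^{(k)})$, induction gives

$$\min_{z\in X_k}G(z)\le y\le\max_{z\in X_k}G(z)\qquad(y\in Y_k). \tag{13}$$

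Also $u^{(k+1)}=\max(m(u^{(k)}),y)$ for some $y\in Y_k$, so Lemma 2.3 applies to each component.

Suppose that $\{u^{(k)}\}$ is bounded. By (13),
$$\max_{Y_k}\|y\|\le\|G(0)\|+\nu\max\bigl(\|u^{(k)}\|,\|m(u^{(k)})\|,\max_{Y_k}\|y\|\bigr),$$
so the sets $X_k$ and $Y_k$ are uniformly bounded. List the elements of $X_0,X_1,\dots$ as one sequence, with entrywise lower and upper limits $\underline z,\overline z$. Define $\underline y,\overline y$ from $Y_0,Y_1,\dots$ in the same way. By (13), $\|\overline y-\underline y\|\le\nu\|\overline z-\underline z\|$. For each $i$ there are two cases.

- If $u_i^{(k)}$ does not converge, Lemma 2.3(ii) gives $\limsup u_i^{(k)}\le\overline y_i$. Since $m(u^{(k)})\le u^{(k+1)}$, we obtain $\underline y_i\le\underline z_i\le\overline z_i\le\overline y_i$.
- If $u_i^{(k)}$ converges, then $m_i(u_i^{(k)})$ has a limit $a$, and $\max(a,\underline y_i)\le\underline z_i\le\overline z_i\le\max(a,\overline y_i)$.

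In both cases $\overline z_i-\underline z_i\le\overline y_i-\underline y_i$. Hence $\overline z=\underline z=:u^*$. By (13) the vectors $y$ tend to $G(u^*)$, so $u^*=\max(m(u^*),G(u^*))$ solves (1).

Finally, assume that $m_i(t)\le t$ for large $t$. Let $R_N$ be the diameter of $X_0\cup\dots\cup X_N$, and let $\underline g,\overline g$ be the entrywise extremes of $G$ on this set. Then $\|\overline g-\underline g\|\le\nu R_N$. By (13), Lemma 2.3(i) and $m(u^{(k)})\le u^{(k+1)}$, every $z$ in the set satisfies
$$\min(u^{(0)},\underline g)\le z\le\max(C,\overline g),$$
with $C$ independent of $N$. Since $\underline g\le G(u^{(0)})\le\overline g$, we get
$$R_N\le\nu R_N+\|C-G(u^{(0)})\|+\|u^{(0)}-G(u^{(0)})\|.$$
This proves boundedness. For the Jacobi method, $\nu=\varrho<1$, and Assumption 3.2 holds by Theorem 4.6. □

## 5. Examples

The examples below are analytic and do not rely on numerical experiments.

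**Example 5.1.** Let Assumption 3.2 hold and let $J_k\ge J_*$. Each of the following obstacles violates (2).

(a) The function $m_i(t)=\arctan t$ satisfies (3), so the method converges for all $q$ and $u^{(0)}$. The convergence need not be linear. For $n=1$, $A=E_p=\Omega=1$ and $q=u^{(0)}=1$, we have $u^{(k+1)}=\arctan u^{(k)}$, and $u^{(k)}\sim\sqrt{3/(2k)}$. A uniform contraction estimate therefore cannot prove Theorem 4.2.

(b) Let
$$m_i(t)=\begin{cases}-t^3,&t\ge0,\\ \tfrac12|t|^{1/3},&t<0.\end{cases}$$
Then $m_i(m_i(t))$ equals $t/2$ for $t>0$ and $t/8$ for $t<0$, so (3) holds. The method converges globally, although $m_i$ is decreasing, grows cubically in modulus, and is not Lipschitz near its fixed point.

(c) A nondecreasing function has no crossing pair. For $m_i(t)=\sqrt{\max(t,0)}$, Theorem 4.1(a) therefore gives convergence to a solution from every start. For $m_i(t)=t^3$, it gives convergence of every bounded sequence of iterates.

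**Example 5.2.** Consider [11, Example 5.3]. The matrix $A$ is block upper triangular, with diagonal blocks $\operatorname{tridiag}(-1,8,-1)$ and with $-I$ on the first two block superdiagonals. The parameters used there are $\alpha=\beta=1.2$ and $\Omega=1.2D$. For $v=e$ we have $|L|e\le e$ and $|U|e\le3e$, so
$$\varrho\le\tfrac12,\qquad\theta_1\le\tfrac{149}{229},\qquad\theta_2\le\tfrac{119}{199},\qquad\nu\le\tfrac7{12},\qquad\chi=\tfrac65.$$
Thus $\theta<0.39$, and (6) holds for $J=2$. Two inner steps suffice in every dimension and for every obstacle satisfying (3).

The experiment in [11] takes $m_i(t)=t^3$, $q_i=(-1)^i$, $u^{(0)}=0$ and $J=3$. It is not covered by the theorems of that paper. Let $\tilde m_i(t)=t^3$ on $[-\frac12,\frac12]$, extended by constants outside this interval. Then $\tilde m$ satisfies Theorem 4.5(b) with $c=0$ and $\lambda=1/4$, and the bounds above give $\tau<1/4$ for $J=3$. The solution $u^*=S(0)$ satisfies $\|u^*\|\le\frac12\|u^*\|+\frac18$, so $\|u^*\|\le\frac14$. The iterates for $\tilde m$ therefore obey
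$$\|u^{(k)}-u^*\|_\infty\le4^{-k-1}.$$
They stay in the box $\|u\|_\infty\le\frac12$, where $\tilde m=m$. Hence they are also the iterates of the original problem, and $u^*$ solves it.

**Example 5.3.** The inner counts cannot be arbitrary, even for a contraction. Take $n=1$, $A=E_p=\Omega_1=1$, $\Omega_2=19$, $q=0$, $J_k=1$ and
$$m(t)=240-\tfrac{50}{53}(t-190).$$
Assumption 3.2 holds. With $\xi=2x$, an outer step starts from $\xi=\frac{18}{19}u-m(u)$, applies $\xi\mapsto0.9|\xi|-0.1\,m(u)$ twice, and returns $m(u)+\max(\xi,0)$.

For $u=190$, the values of $\xi$ are $-60$, $30$ and $3$, so $u^+=243$. For $u=243\in Z$, we have $m(u)=190$, the first value is $764/19$, and the last is negative. So $u^+=190$, and the method cycles.

**Example 5.4.** The equivalence of (ii) and (iii) in Theorem 4.2 fails for nondiagonal obstacles. Let
$$A=\begin{pmatrix}1&0\\-\frac12&1\end{pmatrix},\qquad q=0,\qquad m(u)=(2u_2,0)^T.$$
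Every orbit of $m$ reaches $0$ in two steps, yet $(2t,t)^T$ solves (1) for every $t\ge0$. Our criterion is thus exact in the diagonal setting of [11, Theorem 4.1], but it does not replace results such as those of [12] for coupled obstacles.
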